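# Exact Flooding: Landmarks that Recover the Union of Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

The Flood complex filters the Delaunay triangulation of a landmark set $L$ by the radius at which each simplex is covered by balls around a point cloud $X$. It has been studied as an approximation of the union of these balls, and from dimension three on it can report spurious features even when $L=X$. We ask whether another choice of landmarks removes the error altogether, and how many landmarks this takes. We show that every $X\subset\mathbb R^d$ in general position has a landmark set, mostly off the data, whose Flood complex is homotopy equivalent to the union of balls at every radius. Its size is at most that of the Delaunay triangulation of $X$ times a polynomial in the bit length of the coordinates. Far fewer landmarks suffice above a fixed scale. For $n$ well-spread points on a generic submanifold, stored with $O(\log n)$ bits, polylogarithmically many landmarks reproduce the Alpha persistence diagrams above that scale exactly, in every degree.

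## 1 Introduction

Persistent homology describes a point cloud $X\subset\mathbb R^d$ through the union $X_r$ of balls of radius $r$ around its points. The Alpha complex [5] captures this union exactly, but it has a vertex for every data point. To handle millions of points, Graf, Pellizzoni, Uray, Huber and Kwitt [1] introduced the *Flood complex*, which consists of the Delaunay simplices of a small landmark set $L$ that lie inside $X_r$. They proved that in the plane the choice $L=X$ recovers the homotopy type of $X_r$, and they conjectured the same in every dimension.

The conjecture was refuted independently by Graf and Pellizzoni [2], Campos and Ott [3], and Conti, Mosig García and Quercioli [4]. Four points in $\mathbb R^3$ can already produce a spurious loop. These works also give the best known guarantees. For $L\subset X$, the bottleneck error is at most $d_H(X,L)$ in degrees $0$ and $d-1$, while the bounds in the other degrees have a term that need not vanish when $L=X$ [2,3]. On a manifold $M$, the landmarks delay births by an amount of order $|L|^{-2/\dim M}$ [2,4].

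The definition does not require the landmarks to be data points, and meshes with auxiliary vertices have been used for related purposes. Hudson, Miller, Oudot and Sheehy [6] and Choudhary, Kerber and Raghvendra [7] use them to approximate persistence within a factor $1+\varepsilon$, at a size polynomial in $1/\varepsilon$. Boissonnat, Cohen-Steiner and Vegter [8] use the critical points of a smooth function to mesh a single level set with the correct topology. This suggests a question about the unmodified Flood complex: *can the landmarks be placed so that there is no error at all, and can they still be few?*

**Contribution(s).** We answer both parts affirmatively, in every dimension and degree. We (1) construct landmarks that are exact at all radii, with a complex whose size is within a polylogarithmic factor of the Alpha complex. We then (2) show that above a given scale, only the nearly critical points of the distance function contribute to the cost. For samples of a generic manifold, this gives (3) error zero with polylogarithmically many landmarks, where earlier bounds decay at best polynomially in $|L|$.

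The construction borrows mesh grading by a local feature size [9], Thurston's jiggling of triangulations [10], and the use of the Lovász local lemma to perturb Delaunay vertices [11]. The main new step is an estimate for the local maxima of a distance function on a random simplex. It rests on Minty's parametrization of monotone maps [12] and resembles the smoothed analysis of linear programs [21].

## 2 Preliminaries

Let $d\ge2$ and let $X\subset\mathbb R^d$ be finite with $|X|\ge 2$. We write $d_X$ for the distance to $X$, $B_r(z)$ for a closed ball, and $X_r=\{d_X\le r\}$. Simplices on $L$ are identified with their convex hulls, so that
$$\mathrm{Flood}_r(X,L)=\{\sigma\in\mathrm{Del}(L):\sigma\subset X_r\}.$$
The *flood value* of $\sigma$ is $\max_\sigma d_X$. An *open face* is the relative interior of a face. Implied constants depend only on $d$ unless stated otherwise.

We assume *general position* as in [14]: any set of at most $d+1$ points of $X$ is affinely independent, and no other point of $X$ lies on its smallest circumsphere.

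Let $\Gamma(z)$ be the set of points of $X$ nearest to $z$, and let $G(z)=\operatorname{conv}\Gamma(z)$. A point $c$ is *critical* if $c\in G(c)$. The set $Z$ of critical points is finite and contains $X$. By general position, each $c\in Z$ lies in the relative interior of $G(c)$. For $S\in\mathrm{Del}(X)$, let $S^\dagger=\{z:S\subset\Gamma(z)\}$ be the dual Voronoi face.

The *resolution* of $X$ is the largest $a\le\operatorname{diam}(X)/4$ such that:

- **(R1)** $B_a(c)\cap\operatorname{aff}\Gamma(c)\subset G(c)$ for all $c\in Z$;
- **(R2)** $|x-c|\ge d_X(c)+2a$ for all $c\in Z$ and $x\in X\setminus\Gamma(c)$;
- **(R3)** for all $S\in\mathrm{Del}(X)$, the sets $\operatorname{conv}S$ and $S^\dagger$ either meet or have distance at least $a$.

It is positive, and we set $\Delta=\operatorname{diam}(X)/a$. If the coordinates are $b$-bit integers, then $\log\Delta=O(b)$, because by Cramer's rule every squared distance involved is a rational number with $O(b)$ bits.

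## 3 Exact landmarks

**Definition 1.** A finite set $L\subset\mathbb R^d$ is *exact for $X$ above $r_0$* if the inclusion $|\mathrm{Flood}_r(X,L)|\hookrightarrow X_r$ is a homotopy equivalence for every $r\ge r_0$. If $r_0=0$, we simply call $L$ *exact*.

Write $\operatorname{dgm}^{r_0}_i$ for the diagram of a filtration restricted to $r\ge r_0$, so that earlier births are recorded at $r_0$. Inclusions commute, so exactness above $r_0$ gives
$$\operatorname{dgm}^{r_0}_i(\mathrm{Flood}(X,L))=\operatorname{dgm}^{r_0}_i(\mathrm{Alpha}(X))\qquad\text{for all }i.$$

### 3.1 Intuition

Two things can go wrong in flooding. First, a true event can be recorded late. When two balls touch, the Flood complex notices at once only if a flooded path runs through the point of contact. We therefore put a landmark at every critical point, and further landmarks on the Voronoi face through it.

Second, there can be false events. As observed in [2], these come from simplices whose uncovered part falls into several pieces. The pieces surround different local maxima of $d_X$ on the simplex, and they can occur far from any critical point.

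We will see that several local maxima are harmless when they lie in the same open face. We will also see that a small random simplex has this property with high probability. Here, "small" refers only to how far $d_X$ is from being critical, so the simplex may cross any number of Voronoi cells of $X$. This is why $L$ can be much smaller than $X$.

### 3.2 Theoretical results

All proofs are in Appendix A. The first result shows that the conjecture of [1] becomes true after adding suitable landmarks.

**Theorem 2.** *Every finite $X\subset\mathbb R^d$ in general position has an exact landmark set $L\supset X$ with*
$$|L|=O\big(|\mathrm{Del}(X)|\,\log^{2d+1}\Delta\big),\qquad |\mathrm{Del}(L)|=O\big(|L|+\log^{2d(d+1)}\Delta\big).$$

The number of simplices is optimal in the worst case, up to the logarithmic factors. Indeed, a union of $n$ equal balls can have a Betti number of order $n^{\lceil d/2\rceil}$ [15], which is also the maximal order of $|\mathrm{Del}(X)|$. Landmarks off the data are necessary in general, since exactness at $r=0$ forces $X\subset L$, and $L=X$ can fail.

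To get fewer landmarks than points, we must therefore give up the smallest scales. The cost is then governed by
$$\lambda(z)=\min_{S\in\mathrm{Del}(X)}\max\big\{\operatorname{dist}(z,\operatorname{conv}S),\ \operatorname{dist}(z,S^\dagger)\big\}.$$
This function is $1$-Lipschitz and vanishes exactly on $Z$. We count the nearly critical places above scale $r_0$ by
$$N(X,r_0)=\sup_{t>0}\ t^{-d}\operatorname{vol}\{z:\lambda(z)\le t,\ d_X(z)\ge r_0/4\}.$$

**Theorem 3.** *The set $L$ in Theorem 2 can be chosen so that, for every $r_0\in[a,\operatorname{diam}X]$, the subset $L'=\{v\in L:d_X(v)\ge r_0/2\}$ is exact above $r_0$ and*
$$|L'|=O\big(N(X,r_0)\log^{2d+1}\Delta\big).$$
*Any ties in $\mathrm{Del}(L')$ may be broken arbitrarily.*

Now let $M\subset\mathbb R^d$ be a compact $C^2$ submanifold of positive dimension without boundary. Define $\Gamma_M$ and $G_M$ as for $X$, and let $Z_M$ be the set of critical points outside $M$. We call $M$ *generic* if there are $\alpha,\theta_0,C>0$ such that:

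- **(G1)** $Z_M$ is finite, and so is $\Gamma_M(c)$ for each $c\in Z_M$;
- **(G2)** $|m-c|^2\ge d_M(c)^2+\alpha\operatorname{dist}(m,\Gamma_M(c))^2$ for all $m\in M$ and $c\in Z_M$;
- **(G3)** if $z\notin M$ and $\operatorname{dist}(z,G_M(z))\le\theta\, d_M(z)$ with $\theta<\theta_0$, then $\operatorname{dist}(z,Z_M)\le C\theta$.

Arnal, Cohen-Steiner and Divol [13, Theorem 1.1] proved that these conditions hold for an open and dense set of $C^2$ embeddings. They state (G2) near $\Gamma_M(c)$, and it extends to all of $M$ by compactness.

We call $X$ an *$(\varepsilon,Q)$-sample* of $M$ if $M\subset X_\varepsilon$, every point of $X$ is within $\varepsilon^2$ of $M$, and no ball of radius $\varepsilon$ contains more than $Q$ points of $X$.

**Theorem 4.** *For generic $M$ and $r_0>0$, there are $C,\varepsilon_0>0$ with the following property. Every $(\varepsilon,Q)$-sample of $M$ in general position with $\varepsilon\le\varepsilon_0$ has a landmark set that is exact above $r_0$ and has at most $C\,Q^{d+1}\log^{2d+1}\Delta$ points.*

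For $n$ points in general position with $O(\log n)$-bit coordinates, this gives $O(\log^{2d+1}n)$ landmarks if $Q=O(1)$, as for farthest point samples. It gives $O(\log^{3d+2}n)$ landmarks if $Q=O(\log n)$, as for typical uniform random samples.

By stability, a single landmark set also serves all point clouds near $M$.

**Corollary 5.** *Let $M$ be generic and $r_0>0$. For every small $\varepsilon>0$ there is a set $L$ of $O_{M,r_0}(\log^{2d+1}(1/\varepsilon))$ landmarks such that, for every nonempty compact $Y\subset\mathbb R^d$ and every $i$,*
$$d_B\big(\operatorname{dgm}_i^{r_0}(\mathrm{Flood}(Y,L)),\ \operatorname{dgm}_i^{r_0}(d_M)\big)\le d_H(Y,M)+2\varepsilon .$$

Above a fixed scale, the error due to the landmarks thus decays like $\exp(-c|L|^{1/(2d+1)})$.

## 4 Constructive aspects

We normalize so that $0\in X$ and $\operatorname{diam}X=1$, and write $B_t=B_t(0)$. For a sufficiently small constant $\kappa_0=\kappa_0(d)$, put
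$$\kappa=\frac{\kappa_0}{\log^2\Delta},\qquad \rho=\kappa a,\qquad h=\kappa\rho,\qquad R=\kappa^{-d-2}.$$
The local mesh size is the $\kappa$-Lipschitz function
$$s(z)=\kappa\max\{\lambda(z),\rho\}.$$

### 4.1 Placement

For $c\in Z$, let $E_c$ be the linear span of $\Gamma(c)-c$. Put $W_c=c+E_c^\perp$ and $D_c=W_c\cap B_{5\rho}(c)$. We first choose deterministic *sites* of two kinds.

- *Pinned sites.* For each $c\in Z$, take a maximal $h$-separated subset of $D_c$ containing $c$.
- *Free sites.* Take a maximal subset of $B_R$ in which distinct points satisfy $|p-p'|\ge\min\{s(p),s(p')\}$. Delete its points at distance less than $20h$ from some $D_c$.

Each site independently produces one landmark. A critical point $c$ stays in place. Any other site pinned at $c$ moves to a uniform random point of $W_c$ within distance $h$. A free site $p$ moves to a uniform random point of $B_{s(p)}(p)$. Let $L$ be the resulting set.

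**Lemma 6.**

1. *The ball $B_{R/2}$ lies in the interior of $\operatorname{conv}L$. A Delaunay cell containing $z\in B_{R/2}$ has diameter at most $100s(z)$.*
2. *The smallest Delaunay cell containing a given point of $W_c\cap B_{4\rho}(c)$ has all its vertices pinned at $c$.*
3. *Almost surely, all Delaunay cells are simplices.*

### 4.2 Peaks

Let $g=d_X^2/2$. Its directional derivative is $g'(p;v)=\min_{y\in G(p)}\langle p-y,v\rangle$. A point $p$ of a simplex $\sigma$ is a *peak* of $\sigma$ if $g'(p;z-p)\le0$ for all $z\in\sigma$. Every maximizer of $d_X$ on $\sigma$ is a peak. By the minimax theorem, a peak has a *multiplier*, that is, a vector $w\in p-G(p)$ with
$$\langle w,z-p\rangle\le0\qquad\text{for all }z\in\sigma.$$
Equality then holds on the smallest face containing $p$.

**Lemma 7.** *Let $A\ge1$ and $0<s\le\mu\le\Lambda/2$. Let $v_0,\dots,v_j$, with $j\le d$, be independent random points in a ball of radius $As$, each with density at most $As^{-d}$. The probability that their simplex has two peaks in different open faces, with multipliers of norm in $[\mu,\Lambda]$, is*
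$$O_A\big(\sqrt{s/\mu}\,\log(\Lambda/\mu)\big).$$

The bound does not depend on $X$. Together with the local lemma, it lets us control all simplices at once.

**Lemma 8.** *With positive probability, every $\sigma\in\mathrm{Del}(L)$ satisfies the following.*

1. *If $\sigma\not\subset B_{R/4}$, its vertices have distinct norms, and $d_X|_\sigma$ is maximal only at the vertex of largest norm.*
2. *If $\sigma$ meets $B_{R/2}$ and all its vertices are free, its peaks lie in one open face.*
3. *If $\sigma$ has a vertex pinned at $c$, its peaks lie in $W_c$. Moreover:*
   - *if $\sigma\subset B_{4\rho}(c)$, its pinned vertices have distinct distances from $c$, and $d_X|_\sigma$ is maximal only at the farthest of them;*
   - *if $\sigma\not\subset B_{2\rho}(c)$, it has only one peak.*

Every such outcome $L$ satisfies Theorems 2 and 3.

## 5 Discussion

The spurious features of the Flood complex in dimensions $d\ge3$ can be removed by the choice of landmarks alone. On generic shapes and above a fixed scale, an exact Flood complex can even be exponentially smaller than the point cloud, up to a power.

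These are existence results. The construction uses the critical points of $d_X$, its constants are large, and we claim no running time. Exactness refers to the true flood values, so discretizing the simplices adds the error bounded in [1, Theorem 5]. It remains open whether the logarithmic factors are needed, and whether finitely many landmarks can be exact above $r_0$ for a generic smooth $M$ itself.

---

# Supplementary Material

## A Theory

In A.1–A.4 we keep the normalization of Section 4 and take $\kappa_0$ as small as needed.

### A.1 Background tools

**Convexity.** The function
$$u_X(z)=\tfrac12|z|^2-g(z)=\max_{x\in X}\big(\langle x,z\rangle-\tfrac12|x|^2\big)$$
is convex and $1$-Lipschitz, with subdifferential $G(z)$. Hence
$$\langle z-z',y-y'\rangle\ge0\qquad\text{for }y\in G(z),\ y'\in G(z').\tag{1}$$

**The function $\lambda$.** Since $\operatorname{conv}X\subset B_1$, and by taking $S=\Gamma(z)$ in the definition of $\lambda$,
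$$|z|-1\le\lambda(z)\le|z-y|\le d_X(z)\le|z|\qquad\text{for }y\in G(z).\tag{2}$$
The sets $\operatorname{conv}S$ and $S^\dagger$ lie in complementary orthogonal flats that meet at the circumcenter $c_S$. So if $S$ attains the minimum defining $\lambda(z)$, then
$$|z-c_S|\le\sqrt2\,\lambda(z).\tag{3}$$
If moreover $\lambda(z)<a/2$, then $c_S\in Z$ by (R3).

**The local model.** Fix $c\in Z$ and take it as the origin. Let $\pi$ be the orthogonal projection onto $E_c$. For $|z|<a$, (R2) gives $\Gamma(z)\subset\Gamma(c)$. With (R1), we obtain
$$g(z)=g(c)+\tfrac12|z|^2-\varphi(z),\qquad \varphi(z):=\max_{x\in\Gamma(c)}\langle x,z\rangle\ge a|\pi z|.\tag{4}$$
The function $\varphi$ vanishes on $W_c$. Every $y\in G(z)$ lies in $E_c$ and satisfies $\langle y,z\rangle=\varphi(z)$. In particular,
$$|y|\ge a\qquad\text{if }z\notin W_c.\tag{5}$$

Two critical points at distance less than $a$ have the same nearest points, and so coincide. Thus the balls $B_{10\rho}(c)$ are disjoint. On each of them, $h\le s\le10h$.

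**Packing.** The balls $B_{s(p)/3}(p)$ around the free sites are disjoint, and $s$ varies by a factor of at most $2$ on any ball $B_{1000s(z)}(z)$. Such a ball therefore contains $O(1)$ sites, including the pinned ones.

Call a set of at most $d+1$ sites *local* if one of them, say $p_0$, is within $200s(p_0)$ of the others. Each site belongs to $O(1)$ local sets.

### A.2 Proofs of the lemmas

**Proof of Lemma 6.** Every point of $D_c$ is within $2h$ of a pinned landmark. By maximality of the set of free sites before deletion, every $z\in B_R$ is therefore within $23s(z)$ of a landmark.

Let $z\in B_{R/2}$, and consider any ball of radius $50s(z)$ containing $z$. Its center $o$ lies in $B_R$ and has $s(o)\le2s(z)$, so the ball has a landmark in its interior. Consequently, no larger ball and no half-space can contain $z$ and have an interior free of landmarks. This proves part 1.

For part 2 we may assume $\dim W_c\ge1$. A free site at distance $t\ge20h$ from $D_c$ moves by at most $5h+\kappa t$. So every free landmark is at distance at least $10h$ from $D_c$.

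Let $z\in W_c\cap B_{4\rho}(c)$. Every ball of radius $3h$ in $W_c$ that contains $z$ has a pinned landmark in its interior. Hence $z$ lies in a Delaunay cell of the pinned landmarks, formed within $W_c$, whose circumradius is less than $3h$ and whose circumcenter is in $D_c$. The $d$-dimensional ball with the same center and radius contains no further landmark. So this cell belongs to $\mathrm{Del}(L)$.

For part 3, a cell that is not a simplex contains a minimal affinely dependent set of cospherical landmarks. Each of them lies on the smallest circumsphere of the others. This has probability zero if one of them is free. Otherwise they are all pinned at the same $c$, by part 1. One of them is then uniform in a ball of $W_c$, and the probability is again zero. ∎

**Proof of Lemma 7.** Rescale to $s=1$ and put $\eta=2A/\sqrt\mu$. We may assume $\eta\le1/2$, so that $\mu\ge16$. Constants in this proof may depend on $A$.

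*Step 1: two peaks force a nearly degenerate one.* For a peak $p=\sum_i\beta_iv_i$ with multiplier $w$, put $t_i=\langle w/|w|,p-v_i\rangle$. Then $t_i\ge0$ and $\beta_it_i=0$. For a second peak $p'$ with multiplier $w'$, (1) gives
$$|w|\sum_i\beta_i't_i+|w'|\sum_i\beta_it_i'=\langle w-w',p-p'\rangle\le|p-p'|^2\le4A^2 .$$
Suppose the peaks lie in different open faces. After possibly swapping them, there is an index $i$ with $\beta_i=0<\beta_i'$. Then $t_i'=0$ and $\beta_i't_i\le\eta^2$. So one of the two peaks, which we rename $p$, satisfies
$$\beta_i\le\eta\quad\text{and}\quad t_i\le\eta.\tag{6}$$

*Step 2: there are few candidates.* Fix $\omega\ge\mu$. Consider all pairs $(p,w)$ with $p$ in the given ball, $w\in p-G(p)$ and $\omega\le|w|\le2\omega$. For two such pairs, (1) gives
$$\Big|\big(p-\tfrac w\omega\big)-\big(p'-\tfrac{w'}\omega\big)\Big|^2\ge\big(1-\tfrac2\omega\big)|p-p'|^2+\frac{|w-w'|^2}{\omega^2}.$$
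Thus $(p,w/|w|)$ is an $O(1)$-Lipschitz function of the point $p-w/\omega$, which ranges over a subset of a ball of radius $A+2$ in $\mathbb R^d$. Letting $\omega=\mu,2\mu,4\mu,\dots$, we obtain a deterministic list of $O(\eta^{-d}\log(\Lambda/\mu))$ pairs $(\tilde p,\tilde n)$, with $|\tilde n|=1$, that approximates every relevant pair $(p,w/|w|)$ within $\eta$.

*Step 3: each candidate is unlikely.* Assume (6), and let $(\tilde p,\tilde n)$ approximate $(p,w/|w|)$. Put $I=\{l\ne i:\beta_l>0\}$ and $m=|I|$, and choose $l_0\in I$ with $\beta_{l_0}\ge1/(2d)$. Then two things hold.

- The $m$ vertices with indices in $(I\setminus\{l_0\})\cup\{i\}$ lie within $O(\eta)$ of the hyperplane through $\tilde p$ with normal $\tilde n$.
- Since $\sum_l\beta_l(v_l-\tilde p)=p-\tilde p$, the vertex $v_{l_0}$ lies within $O(\eta)$ of the affine hull of $\tilde p$ and $\{v_l:l\in I\setminus\{l_0\}\}$. This hull has dimension at most $m-1$.

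For fixed $\tilde p,\tilde n,i,I,l_0$, reveal $v_{l_0}$ last. The probability of both conditions is $O(\eta^m\cdot\eta^{d-m+1})=O(\eta^{d+1})$. A union bound gives $O(\eta\log(\Lambda/\mu))$. ∎

**Proof of Lemma 8.** For $c\in Z$, write $k=\dim E_c$, let $\pi$ be as in (4), and let $H$ be the ball of radius $\sqrt\kappa\,h$ around the origin of $E_c$.

A *crossing set* $F$ is either a single landmark pinned at $c$, or a set of $k+1$ free landmarks with $H\subset\pi(\operatorname{conv}F)$. In both cases $\operatorname{conv}F$ meets $W_c$ in a single point $z_F$.

*Bad events.* We exclude four kinds of events.

**(E1)** *The simplex of a local set of free sites has two peaks in different open faces, with multipliers of norm at least $s(p_0)/(2\kappa)$.*

Multipliers have norm at most $2R$ by (2). By Lemma 7, the probability is $O(\sqrt\kappa\log(R/\rho))$.

**(E2)** *The simplex of a local set of at most $k$ free sites in $B_{10\rho}(c)$ has a projection that meets $H$.*

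In that case one vertex is within $k\sqrt\kappa\,h$ of the affine hull of $W_c$ and the other vertices. This hull has dimension at most $d-1$, so the probability is $O(\sqrt\kappa)$.

**(E3)** *A local set of sites in $B_{10\rho}(c)\setminus B_\rho(c)$ yields crossing sets $F\ne F'$ with $\big||z_F-c|^2-|z_{F'}-c|^2\big|\le(1000h)^2$.*

We may assume there is $v\in F\setminus F'$. Fix $\pi v$ and all other landmarks. Then $z_F$ is a constant plus $\beta$ times the $W_c$-component of $v$, where $\beta$ is the barycentric weight of $v$ in $z_F$. The definition of a crossing set gives $\beta=\Omega(\sqrt\kappa)$.

Since $|z_F-c|\ge\rho/2$, the event confines $z_F$ to a spherical shell of thickness $O(h^2/\rho)=O(\kappa h)$. It therefore confines the $W_c$-component of $v$ to a shell of thickness $O(\sqrt\kappa\,h)$. By Fubini's theorem, the probability is $O(\sqrt\kappa)$.

**(E4)** *The landmarks of two sites outside $B_{R/8}$ have norms that differ by at most $4$.*

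At such sites $s\ge\kappa R/16$ by (2). So there are $O(\kappa^{-d})$ of them, and each event has probability $O(1/(\kappa R))=O(\kappa^{d+1})$.

Every event depends on at most $d+1$ landmarks. The probabilities of the events that involve a given landmark sum to
$$O\big(\sqrt\kappa\log(R/\rho)\big)=O\big(\sqrt{\kappa_0}\log(1/\kappa_0)\big)\le\frac1{4(d+1)} .$$
The Lovász local lemma [17, Lemma 5.1.1] says that all events are avoided with positive probability if there are $x_e\in[0,1)$ with $\mathbb P(e)\le x_e\prod_{e'}(1-x_{e'})$, where $e'$ runs over the other events sharing a landmark with $e$. The choice $x_e=2\mathbb P(e)$ works, because the product is then at least $1/2$.

Fix an outcome that avoids all events and satisfies Lemma 6(3). We may also assume, as holds almost surely, that the landmarks pinned at each $c$ have distinct distances from $c$. By Lemma 6(1), every simplex meeting $B_{R/2}$ comes from a local set.

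*Part 1.* By Lemma 6(1), all sites of $\sigma$ lie outside $B_{R/8}$. So the norms of its vertices differ by more than $4$, and its edges are longer than $4$. Let $z=\sum\beta_iv_i\in\sigma$ be a point other than a vertex. Since $u_X$ is $1$-Lipschitz,
$$\sum_i\beta_ig(v_i)-g(z)\ge\sum_{i<j}\beta_i\beta_j|v_i-v_j|\big(\tfrac12|v_i-v_j|-2\big)>0 .$$
Hence only vertices can be maximizers. By (2), $d_X$ orders the vertices as the norm does.

*Part 2.* As (E1) does not occur, it suffices to show that every multiplier $w$ at a peak $p$ has $|w|\ge s(p)/\kappa$. If $\lambda(p)\ge\rho$, this is (2). Otherwise $p\in B_{2\rho}(c)$ for some $c\in Z$ by (3), and $p\notin W_c$ by Lemma 6(2). Then (5) gives $|w|\ge a-2\rho\ge\rho=s(p)/\kappa$.

*Part 3.* Take $c$ as the origin, and let $v_0$ be a pinned vertex of $\sigma$. We have $\sigma\subset B_{6\rho}(c)$ and $\operatorname{diam}\sigma\le1000h$.

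Let $\nu$ be a face of $\sigma$ with only free vertices. By Carathéodory's theorem, the boundary of $\pi(\nu)$ in $E_c$ is covered by projections of faces with at most $k$ vertices. As (E2) does not occur,
$$\pi(\nu)\cap H\ne\emptyset\quad\Longrightarrow\quad H\subset\pi(\nu).\tag{7}$$

Suppose that $p\notin W_c$ is a peak, with multiplier $w=p-y$. Let $\nu$ be spanned by the free vertices of the smallest face containing $p$. For $z\in\nu$ we have $\langle w,z-v_0\rangle\ge0$. Since $y\perp v_0$, this gives
$$\langle y,z\rangle\le\langle p,z-v_0\rangle=O(\rho h)=O(\kappa ah).\tag{8}$$
The vector $\pi p$ is a positive multiple of $\pi q$ for some $q\in\nu$, so $\langle y,q\rangle\ge a|\pi q|$ by (4). Then (8) gives $\pi q\in H$. By (7), some $z\in\nu$ has $\pi z=\sqrt\kappa\,h\,y/|y|$. By (5), this $z$ satisfies $\langle y,z\rangle\ge\sqrt\kappa\,ah$, contradicting (8).

So all peaks lie in $\sigma\cap W_c$, where $g(z)=g(c)+|z|^2/2$. If $\sigma\subset B_{4\rho}(c)$, then $\sigma\cap W_c$ is the face spanned by the pinned vertices, by Lemma 6(2). The claim for this case follows from strict convexity.

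Finally, let $\sigma\not\subset B_{2\rho}(c)$, and consider a vertex of the polytope $\sigma\cap W_c$. The vertices of the smallest face of $\sigma$ containing it have affinely independent projections, with $0$ in the relative interior of their convex hull. So this face is a single pinned vertex or has only free vertices. By (7), its vertex set is a crossing set. As (E3) does not occur, the squared norms of the vertices of $\sigma\cap W_c$ differ by more than $(1000h)^2$.

Let $z^*$ be the vertex of $\sigma\cap W_c$ of largest norm, and let $p$ be a peak. Then $\langle p,z-p\rangle\le0$ on $\sigma\cap W_c$, so $|z^*|^2\le|p|^2+(1000h)^2$. Write $p$ as a convex combination of vertices of $\sigma\cap W_c$. Each vertex $z$ with positive weight has $\langle p,z-p\rangle=0$, and hence $|z|^2\ge|p|^2$. This forces $z=z^*$, and therefore $p=z^*$. ∎

### A.3 Properties of the Flood filtration

Fix $L$ as in Lemma 8. On every simplex $\sigma$, all maximizers of $d_X$ lie in the relative interior of a single face, which we call $\operatorname{top}(\sigma)$. For a simplex $\tau$ with $\operatorname{top}(\tau)=\tau$, define the following subcomplex of its link:
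$$K_\tau=\{\nu\in\operatorname{lk}\tau:\operatorname{top}(\tau*\nu)=\tau\}.$$
The simplices with top face $\tau$ enter the filtration together, and their faces not containing $\tau$ enter strictly earlier. Their entry thus attaches the join $\tau*K_\tau$ along $\partial\tau*K_\tau$. If $K_\tau$ is contractible, then both joins are contractible, and the old complex is a deformation retract of the new one.

**Lemma 9.** *The complex $K_\tau$ is contractible unless $\tau$ is a vertex in $Z$.*

*Proof.* Let $p$ be a maximizer of $d_X$ on $\tau$. Since $Z\subset L$, we may assume $p\notin Z$.

*Case 1: $p\notin B_{R/4}$, or $p\in W_c\cap B_{2\rho}(c)$ for some $c\in Z$.* Put $(W,o)=(\mathbb R^d,0)$ in the first situation and $(W,o)=(W_c,c)$ in the second. By Lemmas 6(2) and 8:

- $\tau=\{p\}$ is a vertex;
- each simplex containing $p$ meets $W$ in a face;
- $K_\tau$ is the subcomplex of the link induced by the neighbors of $p$ that lie outside $W$ or are closer to $o$ than $p$ is.

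The piecewise linear interpolant of $|z-o|^2$ on a Delaunay triangulation is convex. Translate $p$ to the origin, and let $\psi$ be the directional derivative of this interpolant at $p$. It is a convex function on the tangent cone $U$ of $\operatorname{conv}L$ at $p$, and it is linear on the cone over each simplex of the link. As $o\ne p$ is a landmark, $\psi(o)<0$. Hence
$$\Omega=\{z\in U: z\notin W\ \text{ or }\ \psi(z)<0\}$$
is star-shaped about $o$.

The set $\Omega$ contains the cone over $K_\tau$ with its apex removed. Write $z\in\Omega$ as a nonnegative combination of the vertices of a link simplex, and shrink to zero the coefficients of the vertices outside $K_\tau$. These vertices lie in $W$ and have $\psi>0$, so the point stays in $\Omega$. This is a deformation retraction onto the punctured cone, and so $K_\tau$ is contractible.

*Case 2: all other $p$.* Let $\sigma\supset\tau$. If $\operatorname{top}(\sigma)=\tau$, then $p$ is a peak of $\sigma$. Conversely, suppose that $p$ is a peak of $\sigma$. If all vertices of $\sigma$ are free, Lemma 8(2) gives $\operatorname{top}(\sigma)=\tau$. If some vertex is pinned at $c$, then $p\in W_c$ by Lemma 8(3). Hence $p\notin B_{2\rho}(c)$, and $p$ is the only peak. In summary, $\operatorname{top}(\sigma)=\tau$ if and only if $p$ is a peak of $\sigma$.

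Translate $p$ to the origin. The ascent directions form the open convex cone $T=\{v:g'(p;v)>0\}$. It is nonempty because $p\notin G(p)$, and it misses $\operatorname{span}\tau$. Its image $\bar T$ in $V=\mathbb R^d/\operatorname{span}\tau$ is therefore a nonempty open convex cone not containing $0$.

Since $p$ is interior to $\operatorname{conv}L$, the link of $\tau$ embeds in $V$ as a sphere $\Sigma$ that meets every ray from $0$ once. By the equivalence above, $K_\tau$ consists of the simplices of $\Sigma$ that miss $\bar T$.

For any $e\in\bar T$, the set $V\setminus(\bar T\cup\{0\})$ is star-shaped about $-e$. So $\Sigma\setminus\bar T$ is contractible. Now process the simplices $\nu$ of $\Sigma$ that meet $\bar T$ in order of decreasing dimension. Each has a point of $\bar T$ in its relative interior. As $\bar T$ is convex, radial projection from this point deformation retracts $\nu\setminus\bar T$ onto $\partial\nu\setminus\bar T$. Altogether, $\Sigma\setminus\bar T$ deformation retracts onto $K_\tau$. ∎

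### A.4 Proofs of Theorems 2 and 3

Write $F_r=|\mathrm{Flood}_r(X,L)|$ and $Z_r=\{c\in Z:d_X(c)=r\}$. We use two standard facts about weak homotopy equivalences.

**Isotopy** [18]. *If $0\le r'<r$ and $Z_t=\emptyset$ for all $t\in(r',r)$, then $X_{r'}\hookrightarrow X_r\setminus Z_r$ is a weak equivalence.*

Indeed, $X_{r'}\hookrightarrow X_{r'+\delta}$ is an equivalence for small $\delta>0$, by the nerve theorem. A partition of unity gives a smooth vector field outside $Z$ along which $d_X$ strictly decreases. After the field is cut off near $X_{r'}$, its flow pushes every compact subset of $X_r\setminus Z_r$ into $X_{r'+\delta}$.

**Gluing** [19, Corollary 4K.2]. *A map compatible with open covers of its source and target is a weak equivalence if it restricts to one on all finite intersections of the covers.*

**Exactness.** We have $F_0=X=X_0$. Since $Z\subset L$, every critical value is a flood value. By isotopy, it suffices to show that $F_r\hookrightarrow X_r$ is a weak equivalence at each flood value $r$. We use induction, and let $r'$ be the flood value preceding $r$.

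The space $F_r\setminus Z_r$ deformation retracts onto the subcomplex of simplices with no vertex in $Z_r$. This subcomplex arises from $F_{r'}$ by attachments of the kind in A.3, with $K_\tau$ contractible by Lemma 9. By the induction hypothesis and isotopy,
$$F_r\setminus Z_r\hookrightarrow X_r\setminus Z_r$$
is a weak equivalence.

Now let $c\in Z_r$, and let $B$ be a sufficiently small open ball around $c$. The set $F_r\cap B$ is a cone over $K_{\{c\}}$. With $c$ as origin, (4) gives $X_r\cap B=\{z\in B:|z|^2\le2\varphi(z)\}$, which is star-shaped about $c$. So both sets are contractible. Consider the inclusions
$$(F_r\cap B)\setminus\{c\}\ \hookrightarrow\ (X_r\cap B)\setminus\{c\}\ \hookrightarrow\ \mathbb R^d\setminus W_c .$$
Scaling towards $c$ preserves the middle set and moves every compact subset of $\mathbb R^d\setminus W_c$ into it. Hence the second inclusion is a weak equivalence.

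By Lemma 8(3), $K_{\{c\}}$ is the subcomplex of $\operatorname{lk}c$ induced by the free neighbors of $c$. By Lemma 6(2), $\operatorname{lk}c\cap W_c$ is the subcomplex induced by the remaining neighbors. Thus $K_{\{c\}}$ is a deformation retract of $\operatorname{lk}c\setminus W_c$, and the composite inclusion is an equivalence. It follows that the first inclusion is a weak equivalence too.

Gluing, applied to the complement of $Z_r$ and disjoint such balls $B$, completes the induction. Both $F_r$ and $X_r$ are triangulable, so the inclusion is a homotopy equivalence.

**Pruning.** Let $a\le r_0\le1$, and let $v\in L\setminus L'$. By Lemma 6(1), $v$ is interior to $\operatorname{conv}L$, and every simplex at $v$ has diameter at most $100\kappa r_0\le r_0/2$. Such simplices lie in $X_{r_0}$, and $\operatorname{conv}L'=\operatorname{conv}L$.

Fix $r\ge r_0$. A simplex of $\mathrm{Del}(L)$ that is not contained in $X_r$ has all its vertices in $L'$, so it belongs to $\mathrm{Del}(L')$. Conversely, a simplex of $\mathrm{Del}(L')$ that is not contained in $X_r$ has a point outside $X_r$ in its relative interior. The smallest simplex of $\mathrm{Del}(L)$ containing this point belongs to $\mathrm{Del}(L')$, so the two simplices coincide.

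The two triangulations therefore have the same unflooded simplices. Hence $|\mathrm{Flood}_r(X,L')|=F_r$, and $L'$ is exact above $r_0$.

**Counting.** We also allow $r_0=0$, in which case $L'=L$. Write $N=N(X,r_0)$ and $U=B_{2R}\cap\{d_X\ge r_0/4\}$.

The free landmarks in $L'$ come from sites $p$ whose disjoint balls $B_{s(p)/3}(p)$ lie in $U$. Splitting $U$ according to the dyadic size of $\lambda$, their number is
$$O\Big(\int_Us^{-d}\Big)=O\big(\kappa^{-d}N\log(R/\rho)\big).$$
Each critical point has $O(\kappa^{-d})$ pinned landmarks. If a landmark pinned at $c$ belongs to $L'$, then $B_\rho(c)\subset U\cap\{\lambda\le\rho\}$. These balls are disjoint, so there are $O(N)$ such critical points. Since $\log(R/\rho)=O(\log\Delta)$, we get $|L'|=O(N\log^{2d+1}\Delta)$. This proves Theorem 3.

By (3), the set $\{\lambda\le t\}$ is covered by $|\mathrm{Del}(X)|$ balls of radius $\sqrt2\,t$. Hence $N(X,0)=O(|\mathrm{Del}(X)|)$, which bounds $|L|$.

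The simplices meeting $B_{R/2}$ come from local sets, so there are $O(|L|)$ of them. The other simplices have their vertices among $O(\kappa^{-d})$ landmarks, so there are $O(\kappa^{-d(d+1)})$ of them. This proves Theorem 2. ∎

### A.5 Proofs of Theorem 4 and Corollary 5

**Proof of Theorem 4.** Constants may now depend on $M$ and $r_0$. By decreasing $r_0$, we may assume $r_0<\operatorname{diam}M$. For small $\varepsilon$, two points of $X$ are within $2\varepsilon$ of each other, so (R2) gives $a\le\varepsilon\le r_0\le\operatorname{diam}X$. By Theorem 3, it remains to show $N(X,r_0)=O(Q^{d+1})$. The argument extends [13, Theorem 1.6] from critical to nearly critical points.

First, on any fixed bounded set,
$$|d_X^2-d_M^2|=O(\varepsilon^2).\tag{9}$$
One direction follows from $d_X\ge d_M-\varepsilon^2$. For the other, let $m\in\Gamma_M(z)$. Choose $x\in X$ within $\varepsilon$ of $m$, and $m'\in M$ within $\varepsilon^2$ of $x$. The vector $z-m$ is normal to the compact $C^2$ manifold $M$, so $\langle z-m,m'-m\rangle=O(\varepsilon^2)$. Hence $|z-x|^2\le d_M(z)^2+O(\varepsilon^2)$.

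Let $t_0$ be a small constant. Consider a point $o$ with $\lambda(o)\le t\le t_0$ and $d_X(o)\ge r_0/4$. Let $S$ attain the minimum defining $\lambda(o)$, and pick $z\in S^\dagger$ and $y\in\operatorname{conv}S$ within $t$ of $o$.

Following [20], let $z'$ minimize
$$\zeta\mapsto u_M(\zeta)-\langle y,\zeta\rangle+\tfrac12|\zeta-z|^2$$
over $B_1(z)$, where $u_M$ is defined like $u_X$. The function $u_X-\langle y,\cdot\rangle$ is minimal at $z$, so (9) gives $|z'-z|=O(\varepsilon)$. Thus $z'$ is an interior minimizer, and $y-(z'-z)\in G_M(z')$.

It follows that $\operatorname{dist}(z',G_M(z'))=O(t+\varepsilon)$, while $d_M(z')\ge r_0/8$. By (G3), there is $c\in Z_M$ with
$$|o-c|=O(t+\varepsilon).\tag{10}$$

We now bound the volume in the definition of $N(X,r_0)$. For $\varepsilon\le t\le t_0$, it is $O(t^d)$ by (10) and (G1). For $t\ge t_0$, it is also $O(t^d)$, because $\{\lambda\le t\}$ lies within distance $t$ of $\operatorname{conv}X$.

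Finally let $t\le\varepsilon$, so that $|z-c|=O(\varepsilon)$. For $x\in S$, choose $m\in M$ within $\varepsilon^2$ of $x$, and let $m_0\in\Gamma_M(c)$ be nearest to $m$. By (9), $|m-z|^2\le|m_0-z|^2+O(\varepsilon^2)$. By (G2),
$$|m-z|^2-|m_0-z|^2\ge\alpha|m-m_0|^2-2|m-m_0|\,|z-c| .$$
Together these give $|m-m_0|=O(\varepsilon)$.

So $S$ lies within $O(\varepsilon)$ of the finite set $\bigcup_{c\in Z_M}\Gamma_M(c)$. Only $O(Q)$ points of $X$ lie there, which leaves $O(Q^{d+1})$ possibilities for $S$. By (3), the volume is $O(Q^{d+1}t^d)$. ∎

**Proof of Corollary 5.** Take a maximal $\varepsilon/2$-separated subset of $M$. Move each of its points to an independent random point of $2^{-b}\mathbb Z^d$ in a surrounding cube of diameter $\varepsilon^2$.

General position fails only if one of $\varepsilon^{-O(1)}$ nonzero polynomials of bounded degree vanishes. By the Schwartz–Zippel lemma, a suitable $b=O(\log(1/\varepsilon))$ avoids this with positive probability. We obtain an $(\varepsilon,O(1))$-sample $X$ in general position with $\log\Delta=O(\log(1/\varepsilon))$.

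Let $L$ be given by Theorem 4. On $\mathrm{Del}(L)$, the flood values for $X$ and $Y$ differ by at most $d_H(Y,M)+\varepsilon$, as in [1, Theorem 2]. Also $|d_X-d_M|\le\varepsilon$. Both bounds survive taking the maximum with $r_0$. The claim follows from the stability theorem [16] and the exactness of $L$ for $X$ above $r_0$. ∎

### A.6 Example: two parallel circles

Genericity cannot be dropped from Theorem 4. Let $M\subset\mathbb R^3$ consist of two coaxial circles of radius $10$ at heights $0$ and $1$. For large even $n$, place $n/2$ equally spaced points on each circle, vertically aligned.

For radii in an interval of length $\Omega(n^{-2})$ starting at $1/2$, the balls around each circle form a connected set, and the intersection of these two sets has $n/2$ components. By the Mayer–Vietoris sequence, at least $n/2-1$ classes in $H_1$ persist throughout this interval. They survive a perturbation of size $n^{-3}$ into general position with $O(\log n)$-bit coordinates.

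A Flood complex that is exact above $1/4$ must therefore have at least $n/2-1$ edges, and hence at least $\sqrt{n-2}$ landmarks.
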